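# Can One Basis Serve All Magnetic Potentials of a Directed Graph?

Claude

*Autonomous unpublished manuscript*

## Abstract

Magnetic positional encodings (PEs) of a directed graph use a separate eigenbasis for each potential $q$, because Magnetic Laplacians at different potentials do not commute. We prove that one basis suffices up to a constant factor. For every matrix $T$ with $\|T\|\le1$, a single orthonormal basis diagonalizes all the matrices $L_q=I-\operatorname{Re}(e^{i2\pi q}T)$ up to a universal factor in the positive semidefinite order. This covers every nonnegatively weighted directed graph normalized by out- and in-degrees, and every irreducible finite Markov chain. Under total-degree normalization it covers Eulerian graphs and can fail otherwise. The resulting PE gives the resistance distances associated with the walk profile up to the same factor. Its truncations have optimal dimension for bilinear decoding of magnetic powers, up to constant factors in dimension and walk length at fixed accuracy. In contrast, any generically continuous PE that exactly recovers the length-$L$ walk profiles of weighted $n$-node graphs, $L<n$, has dimension $\Omega(nL)$. The main result is an existence theorem: its constant is large and its basis is not canonical.

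## 1 Introduction

The Laplacian eigenvectors of an undirected graph form one orthonormal basis ordered by frequency. Their rows serve as a positional encoding (PE). Resistance distances can be read from these rows, and the leading columns give the best low-dimensional description of long random walks.

A directed graph has no evident counterpart. Its adjacency matrix may have nearly parallel eigenvectors, or too few of them. The Magnetic Laplacian $L_q$ restores orthogonality by recording direction as a phase, but its eigenvectors depend on the potential $q$. Huang, Wang and Li (2025) showed that one potential can lose information. Their Multi-q Mag-PE concatenates $\lceil L/2\rceil+1$ eigenbases and recovers the *walk profile* up to length $L$. They identify the resulting growth in dimension as a limitation.

We ask whether these many bases are different views of a single one. In a precise sense they are, however far the graph is from being normal. Our contributions are as follows.

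- **One basis for all potentials.** For every contraction $T$ there is a normal contraction whose Magnetic Laplacians agree with those of $T$ up to a universal factor, simultaneously for all $q$ (Theorem 4.3). The error is multiplicative, so arbitrarily small eigenvalues are controlled. This is our main result.
- **A PE for all potentials and scales.** The basis and its $n$ complex frequencies determine walk-profile resistances up to that factor (Theorem 4.4). Its leading columns compete with every bilinearly decoded PE of the same graph (Theorem 4.5).
- **Limits of the alternatives.** Exact recovery of weighted walk profiles by a generically continuous PE needs dimension $\Omega(nL)$, so Multi-q Mag-PE has optimal order for that task (Theorem 4.1). Several standard bases lose a polynomial factor already on a directed path (Proposition 4.2).

## 2 Related Works

**Positional encodings for directed graphs.** Geisler et al. (2023) use the eigenvectors at one potential. Huang, Wang and Li (2025) introduce multiple potentials and walk profiles. Huang, Gleich and Li (2025) observe that fewer potentials often suffice on real networks. Xie and Wang (2026) replace eigenvectors by a Krylov computation for each potential. Wang et al. (2026) write functions of a non-normal matrix as averages over the same Hermitian family. None of these works gives a basis common to all potentials.

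**Fourier bases for directed graphs.** Proposals include Jordan bases (Sandryhaila and Moura, 2013), orthonormal bases optimized for directed variation (Shafipour et al., 2019), and eigenbases obtained after adding edges (Seifert and Püschel, 2021). We know of no earlier basis with a dimension-free guarantee for all Magnetic Laplacians. Comparing two graphs at every point of the unit circle is also the idea behind the unit-circle approximation of Ahmadinejad et al. (2020).

**Almost commuting matrices.** Lin (1997) proved that an almost normal matrix is close to a normal one, uniformly in the dimension. Kachkovskiy and Safarov (2016) obtained the optimal rate, and Berg (1975) had treated weighted shifts. These are the closest results to ours. They assume a small commutator and give an additive error. We assume nothing about the commutator and obtain a multiplicative error.

Our proof applies the Kachkovskiy–Safarov theorem once at each scale. The link between almost commuting matrices and almost invariant subspaces or localized bases is due to Davidson (1985) and Hastings and Loring (2010). Our scale operator is inspired by the Fefferman–Phong uncertainty principle (Fefferman, 1983).

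## 3 Preliminaries

**Basic notation.** We write $X^\dagger$ for the conjugate transpose, $\operatorname{Re}X=(X+X^\dagger)/2$, and $\|\cdot\|$ for the Euclidean or spectral norm. The positive semidefinite order is $\preceq$. A *contraction* is a matrix of norm at most one.

**Directed graphs.** Let $A$ be the nonnegative adjacency matrix of an $n$-node directed graph. We represent the graph by a contraction $T$. There are three standard choices.

1. For every graph, take $T=D_{\rm out}^{-1/2}AD_{\rm in}^{-1/2}$, with $0^{-1/2}=0$.
2. For an irreducible transition matrix $P$ with stationary distribution $\pi$, take $T=\operatorname{diag}(\pi)^{1/2}P\operatorname{diag}(\pi)^{-1/2}$, as in Chung (2005).
3. For an Eulerian graph, meaning $D_{\rm in}=D_{\rm out}$, take $T=2D^{-1/2}AD^{-1/2}$ with $D=D_{\rm in}+D_{\rm out}$.

The first is a contraction by Cauchy–Schwarz. The others are special cases of it, using the weights $\pi_uP_{uv}$ in the second.

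**Magnetic Laplacian and walk profile.** Put
$$H_q=\operatorname{Re}(e^{i2\pi q}T),\qquad L_q=I-H_q .$$
In case 3, on an unweighted graph without reciprocal edges, this is the Laplacian of Huang, Wang and Li (2025).

The walk profile $\Phi_{u,v}(\ell,k)$ is the total weight of the length-$\ell$ walks from $u$ to $v$ that traverse $k$ edges forward and $\ell-k$ backward. With real edge weights $T$,
$$[H_q^\ell]_{u,v}=2^{-\ell}\sum_{k=0}^{\ell}\Phi_{u,v}(\ell,k)e^{i2\pi q(2k-\ell)}. \tag{1}$$

## 4 Can One Basis Serve All Potentials?

### 4.1 Distortion: Comparing a Basis with All Magnetic Laplacians

If $T$ is normal, its eigenbasis diagonalizes every $L_q$. The following definition relaxes this property.

**Definition 4.1.** Let $V\in\mathbb C^{n\times n}$ be unitary and let $1\ge|\lambda_1|\ge\dots\ge|\lambda_n|$. Set
$$\widetilde L_q=V\operatorname{diag}\big(1-\operatorname{Re}(e^{i2\pi q}\lambda_j)\big)V^\dagger .$$
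The pair $(V,\lambda)$ has *distortion* at most $C\ge1$ if
$$C^{-1}\widetilde L_q\preceq L_q\preceq C\widetilde L_q\qquad\text{for all }q\in\mathbb R. \tag{2}$$
The associated *All-q PE* of node $u$ is the row $z_u=V_{u,:}$.

The argument of $\lambda_j$ gives the potential at which column $j$ has least energy in $\widetilde L_q$, and $1-|\lambda_j|$ is that energy. By the min–max principle, (2) determines every eigenvalue of every $L_q$ within a factor $C$.

### 4.2 The Limitations of Exact Recovery and of Existing Bases

Call a PE *generically continuous* if, for each fixed edge set, it is continuous on a dense open set of positive edge weights. This includes any semialgebraic choice of eigenvectors. Shared data, such as eigenvalues, count as part of each node's vector.

**Theorem 4.1.** *Let $1\le L<n$. Suppose a generically continuous PE assigns vectors in $\mathbb R^d$ to the nodes of weighted $n$-node acyclic graphs. If the vectors of $u$ and $v$ determine the walk profile $\Phi_{u,v}(\ell,k)$ of $A$ for all $\ell\le L$, then $d\ge nL/16$.*

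Multi-q Mag-PE has dimension $O(nL)$, so substantial savings require approximation. The familiar bases do not provide it in the sense of (2).

**Proposition 4.2.** *Let $T$ be the adjacency matrix of the directed path on $n\ge2$ nodes. For every choice of $\lambda$:*

- *the eigenbasis of any single $L_{q_0}$ has distortion $\Omega(n)$;*
- *the standard basis, which is a Jordan and Schur basis, has distortion $\Omega(n)$;*
- *the Fourier basis of the directed $n$-cycle has distortion $\Omega(\sqrt n)$.*

### 4.3 A Basis of Constant Distortion

**Theorem 4.3.** *There is an absolute constant $C$ such that every contraction $T\in\mathbb C^{n\times n}$ has a pair $(V,\lambda)$ of distortion at most $C$. Equivalently, there is a normal contraction $\Lambda\in\mathbb C^{n\times n}$ with*
$$C^{-1}\operatorname{Re}(I-\zeta\Lambda)\preceq\operatorname{Re}(I-\zeta T)\preceq C\operatorname{Re}(I-\zeta\Lambda)\qquad\text{for all }|\zeta|=1 .$$

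*Proof Sketch.* Call a vector slow at scale $\delta$ if its energy is at most about $\delta^2$ at some potential. Slow eigenvectors at distant potentials are nearly orthogonal. Adding low-pass filters over a $\delta$-spaced grid of potentials therefore gives a bounded operator $F_\delta$ that detects slow vectors.

Two difficulties remain. First, $F_\delta$ moves a much slower vector by an error whose energy can be comparable to that vector's own. Such errors could accumulate over the scales. We combine the scales in $\Xi=\sum_\delta\delta^{-a}F_\delta$ for a small constant $a$. The main terms then contribute order $1/a$, while the errors contribute only order $1/\sqrt a$.

Second, a sharp spectral cut of $\Xi$ may mix distant potentials. The Kachkovskiy–Safarov theorem supplies a cut that keeps them apart.

These cuts split $\mathbb C^n$ into orthogonal layers, over which all magnetic energies add up to constant factors. On each layer, the unitary polar factor of the compressed matrix $T$ provides the basis. The full proof is in Appendix A.3. ∎

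**Remark 4.1.** Positivity of all the $L_q$ cannot replace the assumption $\|T\|\le1$. For a single edge under total-degree normalization, $\ker L_q$ is spanned by $(e^{i2\pi q},1)$. Infinitely many kernels occur, whereas (2) permits only finitely many.

**Limitations.** We do not estimate $C$ or give a running time. The basis is not unique, and we do not claim that it can be chosen equivariantly or continuously. It does not recover individual walk counts.

### 4.4 What the All-q PE Expresses

**Resistance distances.** Let $T$ be real. For a discount $0<\beta<1$ and a net forward displacement $h\in\mathbb Z$, define
$$g_{u,v}(h)=\sum_{\ell,k:\,2k-\ell=h}(\beta/2)^\ell\,\Phi_{u,v}(\ell,k),\qquad \varrho_{u,v}(h)=g_{u,u}(0)+g_{v,v}(0)-2g_{u,v}(h).$$
This is a normalized, regularized resistance between $(u,0)$ and $(v,h)$ in the graph where every edge advances a level counter by one.

**Theorem 4.4.** *Let $T$ be a real contraction and let $(V,\lambda)$ have distortion at most $C$. For all $u,v,h,\beta$, the resistance $\varrho_{u,v}(h)$ is within a factor $C$ of*
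$$\sum_{j=1}^n\int_0^1\frac{|z_{u,j}-e^{i2\pi qh}z_{v,j}|^2}{1-\beta\operatorname{Re}(e^{i2\pi q}\lambda_j)}\,dq ,$$
*which depends on the graph only through $(\lambda,z_u,z_v)$.*

**Truncation.** Let $d^*(\ell)$ be the least $d$ for which some $Z\in\mathbb C^{n\times d}$ and $W_q\in\mathbb C^{d\times d}$ satisfy $\|H_q^\ell-ZW_qZ^\dagger\|\le1/4$ for all $q$. Both $Z$ and $W_q$ may be tailored to the graph and to $\ell$. By (1), this is the smallest PE from which the Fourier transform of the walk profile can be decoded bilinearly to that accuracy.

**Theorem 4.5.** *Let $T$ be a contraction, let $(V,\lambda)$ have distortion at most $C$, and let $\ell\ge1$ and $\varepsilon>0$. Let $Z$ consist of the first $\min\{n,\lfloor 4d^*(\ell)/3\rfloor\}$ columns of $V$. Then*
$$\|H_q^{t}-Z(Z^\dagger H_q^{t}Z)Z^\dagger\|\le\varepsilon\qquad\text{for all }q\text{ and all integers }t\ge128C^2\ell/\varepsilon^2 .$$

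Thus one ordered basis works for every potential and every walk length. As in the benchmark, the small middle matrix depends on the graph.

## 5 Conclusion

Exact walk profiles require a PE whose dimension grows with the walk length. Magnetic energies up to a constant factor do not: a directed graph represented by a contraction has one orthonormal basis and $n$ complex frequencies that serve all potentials. The best constant, a fast construction and a stable choice of basis remain open.

## Appendix A: Deferred Proofs

### A.1 Proof of Theorem 4.1

Put $h=\lceil L/2\rceil$ and $p=\lfloor n/(2h)\rfloor\ge n/(4h)$. For $1\le u,v\le p$, take disjoint directed paths $a_{u,0}\to\dots\to a_{u,h-1}$ and $b_{v,0}\to\dots\to b_{v,h-1}$. Add all $p^2h^2$ cross edges $a_{u,i}\to b_{v,j}$, and leave any other nodes isolated. Consider the $p^2h^2$ numbers
$$\Phi_{a_{u,0},\,b_{v,0}}(i+j+1,\,i+1),\qquad 0\le i,j<h .$$
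Their walk lengths are at most $L$.

Differentiate them in the cross weights, at cross weights zero. Only walks using one cross edge contribute. The derivative in the weight of $a_{u',i'}\to b_{v',j'}$ vanishes unless $(u',v')=(u,v)$ and either $i'+j'<i+j$ or $(i',j')=(i,j)$. In the last case it is positive. The Jacobian is therefore triangular and invertible there, so its determinant is a nonzero polynomial in the edge weights.

Choose positive weights at which this determinant is nonzero and near which the PE is continuous, and freeze the path weights. Locally, the vectors of the $2p$ initial nodes determine the cross weights. This gives a continuous injection from an open subset of $\mathbb R^{p^2h^2}$ into $\mathbb R^{2pd}$. Invariance of domain yields $d\ge ph^2/2\ge nL/16$. ∎

### A.2 Proof of Proposition 4.2

All the $L_q$ are conjugate by diagonal unitaries, and their least eigenvalue is $1-\cos\frac{\pi}{n+1}=O(n^{-2})$. If $v_j$ are the columns of $V$, then (2) gives
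$$\min_jv_j^\dagger L_qv_j\le C\lambda_{\min}(\widetilde L_q)\le C^2\lambda_{\min}(L_q).$$
For the first basis, conjugate so that $q_0=0$. The eigenvalues are simple and the eigenvectors can be taken real, so the left side is $1$ at $q=1/4$. It is also $1$ for the standard basis. For the Fourier basis, $|v_j^\dagger Tv_j|=1-1/n$, so it is at least $1/n$. ∎

### A.3 Proof of Theorem 4.3

Normal contractions form a compact set. Replacing $T$ by $tT$ and letting $t\uparrow1$, we may therefore assume $\|T\|<1$.

The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $O(1)$ denotes a matrix of norm $\lesssim1$. Expressions such as $\mathbf 1_{R\le\delta}$ denote spectral projections. We use two standard facts.

- *Interpolation:* for positive definite $P,Q$, the function $(\alpha,\beta)\mapsto\log\|P^\alpha XQ^\beta\|$ is convex.
- *Schur's test:* a block matrix has norm at most $c$ if its block norms sum to at most $c$ in every row and column.

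We also use the following published theorem.

**Theorem KS** (Kachkovskiy and Safarov, 2016). *There is an absolute constant $C_0$ such that every square complex matrix $X$ is within $C_0\|X^\dagger X-XX^\dagger\|^{1/2}$, in spectral norm, of a normal matrix of the same size.*

For $|w|=1$, define
$$\nabla_wx=\big((T-w)x,\ (I-T^\dagger T)^{1/2}x\big),\qquad R_w=(\nabla_w^\dagger\nabla_w)^{1/2}.$$
Then $R_w^2=2I-\bar wT-wT^\dagger$, which equals $2L_q$ for $w=e^{-i2\pi q}$. Thus $0\prec R_w\preceq2I$. Since also $R_w^2=(T-w)(T-w)^\dagger+I-TT^\dagger$, both $\|(T-w)x\|$ and $\|(T-w)^\dagger x\|$ are at most $\|R_wx\|$.

Given $w$ and $\delta>0$, we abbreviate
$$R=R_w,\qquad r=R/\delta,\qquad \hat r=\max(r,1).$$
All estimates are uniform in $w$ and $\delta$.

#### Step 1: Comparing two potentials

**Lemma A.1.** *Let $R',\hat r'$ correspond to $w'$, and let $d=|w-w'|$. Then:*

(a) $\|(R^2-d^2)x\|\le\|R'^2x\|+2d\|R'x\|$.

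(b) $\|(R-d)x\|\le2\|R'x\|$.

(c) $\|R^{-1}\mathbf 1_{R\le d/2}\mathbf 1_{R'\le\delta}\|\le4\delta/d^2$ *if $d\ge2\delta$.*

(d) $\|\hat r^{-\sigma}\hat r'^{-\sigma}\|\lesssim\max(d/\delta,1)^{-\sigma}$ *for $0\le\sigma\le2$.*

*Proof.* We have $\nabla_w^\dagger\nabla_{w'}=1+\bar ww'-\bar wT-w'T^\dagger$. Direct expansion gives
$$\begin{aligned}
R^2-d^2&=R'^2+\overline{(w'-w)}(T-w')+(w'-w)(T-w')^\dagger,\\
R^2-d^2&=\nabla_w^\dagger\nabla_{w'}+(w'-w)(T-w')^\dagger,\\
d^2-R^2-R'^2&=-(1+w\overline{w'})\nabla_w^\dagger\nabla_{w'} .
\end{aligned}$$
The first identity gives (a). Multiplying the second by $(R+d)^{-1}$ gives (b).

The right side of the third is $RXR'$ with $\|X\|\le2$. Hence the matrix $Y$ in (c) satisfies $d^2\|Y\|\le(d^2/4+\delta^2)\|Y\|+2\delta$, which proves (c). Multiplying the third identity by $\hat r^{-2}$ on the left and $\hat r'^{-2}$ on the right proves (d) for $\sigma=2$. Interpolation gives the rest. ∎

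#### Step 2: Detecting slow vectors at one scale

A *scale* is a number $\delta\in2\pi\cdot2^{\mathbb Z}$. For $\delta>\pi/2$ put $F_\delta=I$. For $\delta\le\pi/2$ put $N=2\pi/\delta$, $w_j=e^{ij\delta}$ and $R_j=R_{w_j}$, for $j\in\mathbb Z_N$. Let
$$f(t)=\big(1-2\arcsin(t/2)/\delta\big)_+ ,\qquad 0\le t\le 2.$$
This function is $(2/\delta)$-Lipschitz and vanishes for $t\ge\delta$. It satisfies $\sum_jf(|w-w_j|)=1$ on the unit circle. Define
$$S_\delta:(\mathbb C^n)^N\to\mathbb C^n,\qquad S_\delta c=\sum_jf(R_j)^{1/2}c_j,\qquad F_\delta=S_\delta S_\delta^\dagger=\sum_jf(R_j).$$
We drop $\delta$ when it is fixed. Write $d_j=|w-w_j|/\delta$, $\hat d_j=\max(d_j,1)$ and $\Delta=\operatorname{diag}(\hat d_jI)$. Distances and bandwidths of block matrices refer to the cyclic distance on $\mathbb Z_N$.

**Lemma A.2.** *For $\delta\le\pi/2$ and $|\sigma|\le5/4$:*

(a) $\|(S^\dagger S)_{jk}\|\lesssim(1+\operatorname{dist}(j,k))^{-2}$, *and hence* $\|S\|\lesssim1$.

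(b) $\hat r^\sigma S\Delta^{-\sigma}-S=\hat r^{-1/8}O(1)\Delta^{-1/8}$.

(c) *If $\Omega$ has norm and bandwidth $\lesssim1$, then $B=S\Omega S^\dagger$ satisfies* $\hat r^\sigma B\hat r^{-\sigma}-B=\hat r^{-1/8}O(1)\hat r^{-1/8}$.

(d) $\|\hat r^{5/4}(I-F)x\|\lesssim\|rx\|$ *for $x\in\operatorname{ran}\mathbf 1_{r\le1}$.*

(e) $\|(I-F_\delta)F_\gamma(I-F_\delta)\|\lesssim\min(1,\gamma/\delta)$ *for every scale $\gamma$.*

*Proof.* (a) Use Lemma A.1(d) with $\sigma=2$, then Schur's test.

(b) The $j$th block of $\hat r^{1/8}(\hat r^\sigma S\Delta^{-\sigma}-S)\Delta^{1/8}$ is $m_j(\hat r)f(R_j)^{1/2}$, where
$$m_j(t)=(t\hat d_j)^{1/8}\big((t/\hat d_j)^\sigma-1\big).$$
Let $y$ be a unit vector in $\operatorname{ran}\mathbf 1_{R_j\le\delta}$. We split the spectrum of $\hat r$ in two.

For $t\ge\hat d_j/2$ we have $|m_j(t)|\lesssim\hat d_j^{-7/4}|t^2-\hat d_j^2|$. Lemma A.1(a) gives $\|(\hat r^2-\hat d_j^2)y\|\le\|(r^2-d_j^2)y\|\le3\hat d_j$. This part contributes $\lesssim\hat d_j^{-3/4}$.

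For $1\le t<\hat d_j/2$ we have $t|m_j(t)|\le\hat d_j^{11/8}$. By Lemma A.1(c), this part contributes $\lesssim\hat d_j^{-5/8}$.

The squared block norms thus have a bounded sum, which proves (b).

(c) Within the band, $|\hat d_j-\hat d_k|\lesssim1$. So the $(j,k)$ block of $\Delta^\sigma\Omega\Delta^{-\sigma}-\Omega$ has norm $\lesssim1/\hat d_j$, and this matrix is $\Delta^{-1/8}O(1)\Delta^{-1/8}$. Now expand
$$\hat r^\sigma B\hat r^{-\sigma}=(\hat r^\sigma S\Delta^{-\sigma})(\Delta^\sigma\Omega\Delta^{-\sigma})(\hat r^{-\sigma}S\Delta^{\sigma})^\dagger .$$
Every term other than $B$ contains an error factor with a weight of exponent $-1/8$ on each side. The cases $\sigma=\pm1/8$ let us move these weights outward past $S$, $\Omega$ and $S^\dagger$ at bounded cost.

(d) Write $(F-I)x=\sum_jy_j$ with $y_j=(f(R_j)-f(\delta d_j))x$. There are boundedly many $j$ with $d_j<2$. For these, put $r_j=R_j/\delta$ and $\hat r_j=\max(r_j,1)$. We have
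$$\max(t,1)^2|f(\delta t)-f(\delta d_j)|\lesssim|t-d_j|+|t^2-d_j^2| .$$
Lemma A.1(a,b) then gives
$$\|\hat r^2y_j\|\lesssim\|\hat r_j^2y_j\|\lesssim\|(r_j-d_j)x\|+\|(r_j^2-d_j^2)x\|\lesssim\|rx\| .$$
The terms with $d_j\ge2$ sum to $Sc$, where $c_j=f(R_j)^{1/2}x$ for those $j$ and $c_j=0$ otherwise. Lemma A.1(c) gives $\|c_j\|\le4\|rx\|/d_j^2$. By (b), $\|\hat r^{5/4}Sc\|\lesssim\|\Delta^{5/4}c\|\lesssim\|rx\|$.

(e) By (a) we may assume $\gamma\le\delta$. Let $X_j$ be the blocks of $(I-F_\delta)S_\gamma$, indexed by the points $w_j$ of the $\gamma$-grid. Apply (d) at $w=w_j$ and $w=w_k$, and then Lemma A.1(d). This gives
$$\|X_j^\dagger X_k\|\lesssim(\gamma/\delta)^2\max(|w_j-w_k|/\delta,1)^{-5/4}.$$
The row and column sums are $\lesssim\gamma/\delta$. ∎

#### Step 3: Combining the scales

For an integer $m\ge11$ put
$$a=\frac4{4m-1},\qquad s=ma=1+\frac a4,\qquad \Xi=\sum_{\delta}\delta^{-a}F_\delta .$$
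The sum over all scales converges, because $\|T\|<1$ implies $F_\delta=0$ for small $\delta$.

**Lemma A.3.** *For a sufficiently large absolute $m$ and all $0\le\sigma\le s$,*
$$R^\sigma\Xi R^{-\sigma}-\Xi=R^{-a/2}O(1)R^{-a/2},\qquad \operatorname{Re}(R^\sigma\Xi R^{-\sigma})\succeq R^{-a}. \tag{3}$$

*Proof.* Until the last sentence, constants are independent of $a$. Let
$$\omega(t)=\min(t,1/t)^{1/16},\qquad \omega_a(t)=\min(t^{a/4},t^{-1/16}).$$
We claim that at every scale
$$r^{a/2}(r^\sigma Fr^{-\sigma}-F)r^{a/2}=\omega(r)\,O(1)\,\omega_a(r). \tag{4}$$
This is trivial for $\delta>\pi/2$. Otherwise, note that $F$ may be replaced by $Y=F-I$ on the left. Split $Y$ into four blocks according to $r\le1$ (written $-$) and $r>1$ (written $+$).

- The $++$ block of (4) follows from Lemma A.2(c), since $a/2-1/8\le-1/16$.
- Lemma A.2(d) gives $Y_{+-}=r^{-5/4}O(1)r$. The resulting left exponents are at most $s+a/2-5/4\le-1/16$. The right exponents are at least $1-s+a/2=a/4$.
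- Taking adjoints gives $Y_{-+}=rO(1)r^{-5/4}$. The left exponents are at least $1$ and the right exponents are at most $-1$.
- Lemma A.2(d), its adjoint and interpolation give $Y_{--}=r^{1-\tau}O(1)r^\tau$ for $0\le\tau\le1$. Use $\tau=\min(\sigma,1)$ in the conjugated term and $\tau=0$ in the other. The left exponents are at least $1$ and the right exponents are at least $a/4$.

This proves (4). For every $t>0$ we have $\sum_\delta\omega(t/\delta)^2\lesssim1$ and $\sum_\delta\omega_a(t/\delta)^2\lesssim1/a$. Summing (4) and applying Cauchy–Schwarz yields
$$\|R^{a/2}(R^\sigma\Xi R^{-\sigma}-\Xi)R^{a/2}\|\lesssim a^{-1/2}. \tag{5}$$

The bounds on $Y_{--}$ and $Y_{-+}$, together with $\|Fx\|^2\lesssim x^\dagger Fx$, also give
$$\|\mathbf 1_{r\le1}x\|^2\lesssim x^\dagger F_\delta x+\|\min(r,r^{-1})x\|^2 .$$
Multiply by $\delta^{-a}$ and sum over all scales. We have
$$\sum_{\delta\ge t}\delta^{-a}\gtrsim t^{-a}/a,\qquad \sum_\delta\delta^{-a}\min(t/\delta,\delta/t)^2\lesssim t^{-a}.$$
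Hence $\Xi\succeq(c_1/a-c_2)R^{-a}$ for absolute constants $c_1,c_2>0$. With (5),
$$\operatorname{Re}(R^\sigma\Xi R^{-\sigma})\succeq(c_1/a-c_2-c_3a^{-1/2})R^{-a}.$$
Fix $m$ so large that the coefficient is at least one. ∎

From now on $a$ and $s>1$ are absolute constants. Define
$$\Gamma=\Xi^{-1/a},\qquad G_\delta=(I+\delta^a\Xi)^{-1}.$$
Since $\Xi\succeq R^{-a}\succeq2^{-a}I$, we have $0\prec\Gamma\preceq2I$. We record two consequences of Lemma A.3.

First,
$$\|R^\sigma G_\delta R^{-\sigma}\|\le1\quad(0\le\sigma\le s),\qquad \|\hat r^sG_\delta^mx\|\le2\|r^sx\|. \tag{6}$$
The left bound holds because the inverse of that matrix has real part at least $I$. For the right bound, apply (3) with $\sigma=\tau+a/2$ to the vector $R^\sigma y$. This gives $\|R^\tau y\|^2\le\|R^{\tau+a}\Xi y\|\,\|R^\tau y\|$. Taking $\tau=0,a,\dots,(m-1)a$ in turn gives $\|\Xi^{-m}x\|\le\|R^sx\|$. Thus $\|G_\delta^mx\|\le\|r^sx\|$, and the left bound gives $\|r^sG_\delta^mx\|\le\|r^sx\|$.

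Second, for $\delta\le\pi/2$ and every $\gamma>0$,
$$\|(I-F_\delta)\mathbf 1_{\Gamma\le\gamma}\|^2\lesssim(\gamma/\delta)^a,\qquad \|S_\delta^\dagger\mathbf 1_{\Gamma\ge\gamma}\|^2\le(\delta/\gamma)^a . \tag{7}$$
Indeed, Lemma A.2(e) gives $\|(I-F_\delta)\Xi(I-F_\delta)\|\lesssim\delta^{-a}$, while $\mathbf 1_{\Gamma\le\gamma}\preceq\gamma^a\Xi$ and $F_\delta\preceq\delta^a\Xi$.

#### Step 4: Operators that keep distant potentials apart

Call $B$ *$\delta$-local* if $\|B\|\lesssim1$ and $\|[\hat r^s,B]\hat r^{-1}\|\lesssim1$ for all $w$. Here $[X,B]=XB-BX$. Since $\|\hat r^s-r^s\|\le1$, the commutator may equally be taken with $r^s$. In particular, locality is preserved when $\delta$ changes by a bounded factor.

**Lemma A.4.**

(a) *A $\delta$-local $B$ satisfies $\|\hat r^\sigma B\hat r^{-\sigma}\|\lesssim1$ for $0\le\sigma\le s$. The sum and product of two $\delta$-local matrices are $\delta$-local.*

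(b) *If $B$ is Hermitian and $\delta$-local, so is $\psi(B)$ for each fixed smooth real function $\psi$.*

(c) *The matrices $S_\delta\Omega S_\delta^\dagger$ of Lemma A.2(c), including $F_\delta$, are $\delta$-local. So is $G_\delta$.*

*Proof.* (a) Write $\hat r^sB\hat r^{-s}=B+[\hat r^s,B]\hat r^{-s}$ and interpolate. For products, use the Leibniz rule and the bound for $\sigma=1$.

(b) Put $y(t)=e^{itB}x$ and $u(t)=\|\hat r^sy(t)\|$. Then
$$|u'(t)|\le\|[\hat r^s,B]y(t)\|\lesssim\|\hat ry(t)\|\le u(t)^{1/s}\|x\|^{1-1/s}.$$
So $u(t)\lesssim(1+|t|)^{s/(s-1)}u(0)$. By interpolation, $\|\hat re^{itB}\hat r^{-1}\|$ grows at most polynomially in $t$. The formula
$$[\hat r^s,e^{itB}]=i\int_0^te^{i(t-\tau)B}[\hat r^s,B]e^{i\tau B}\,d\tau$$
shows the same for $\|[\hat r^s,e^{itB}]\hat r^{-1}\|$. We may take $\psi$ compactly supported, and Fourier inversion finishes the proof.

(c) The first assertion follows from Lemma A.2(c), since $s-1\le1/8$. For $G=G_\delta$, (3) gives
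$$[R^s,G]=-\delta^aG[R^s,\Xi]G=\delta^aGR^{-a/2}O(1)R^{s-a/2}G .$$
Also $\|GR^{-a/2}\|^2\le\|G\Xi G\|\le\delta^{-a}$. By (6), $\|[r^s,G]x\|\lesssim\|r^{s-a/2}x\|\le\|\hat rx\|$, because $0<s-a/2<1$. ∎

Note that $G_\delta=(1+(\delta/\Gamma)^a)^{-1}$. Hence any fixed smooth function of $\Gamma/\delta$ that is constant near $0$ and near $\infty$ is $\delta$-local.

#### Step 5: A local projection at each scale

**Lemma A.5.** *For each $0<\eta<1$ there is $b$, depending only on $\eta$, with the following property. For $M=S_\delta^\dagger S_\delta$, there is an orthogonal projection $\Pi$ within $\eta$ of a Hermitian matrix of bandwidth at most $b$, such that*
$$\|\Pi\mathbf 1_{M\le1/4}\|\le\eta,\qquad \|(I-\Pi)\mathbf 1_{M\ge3/4}\|\le\eta .$$

*Proof.* Here constants may depend on $\eta$. We will choose $\kappa$ large, and then $b$ large in terms of $\kappa$. If $N\le b$, take $\Pi=\mathbf 1_{M\ge1/2}$. So assume $N>b$.

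By Lemma A.2(a), truncating $M$ gives a Hermitian $M_0$ of bandwidth $\lesssim1$ with $\|M-M_0\|\le\eta/8$. The unitary $Z=\operatorname{diag}(w_jI)$ satisfies $\|[Z,M_0]\|\lesssim1/N$. Set
$$X=Z(N+\kappa M_0).$$
Then $|X|=N+\kappa M_0$ lies between $N/2$ and $2N$, and $\|X^\dagger X-XX^\dagger\|\lesssim\kappa$. Theorem KS gives a normal $X'$ with $\|X-X'\|\lesssim\sqrt\kappa$. It is invertible, so $X'=Z'|X'|$ with $Z'$ unitary and commuting with $|X'|$.

The difference $Y=|X|-|X'|$ solves $|X|Y+Y|X'|=|X|^2-|X'|^2$. The right side has norm $\lesssim N\sqrt\kappa$, so $\|Y\|\lesssim\sqrt\kappa$. From $(Z'-Z)|X|=X'-X+Z'Y$ we get $\|Z'-Z\|\lesssim\sqrt\kappa/N$.

Put $M'=(|X'|-N)/\kappa$ and $\Pi=\mathbf 1_{M'\ge1/2}$. Since $\|M'-M_0\|\lesssim\kappa^{-1/2}$, we can fix $\kappa$ so that $\|M'-M\|\le\eta/4$. The two required inequalities follow from the Davis–Kahan bound $\|\mathbf 1_{P\ge t+g}\mathbf 1_{Q\le t}\|\le\|P-Q\|/g$ for Hermitian $P,Q$.

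It remains to approximate $\Pi$ by a banded matrix. As $\Pi$ commutes with $Z'$, we have $\|[\Pi,Z]\|\lesssim\sqrt\kappa/N$. For integers $-N/2<t\le N/2$, take the Fejér weights
$$p_t=\frac1{bN}\Big|\sum_{k=0}^{b-1}e^{2\pi itk/N}\Big|^2 .$$
They sum to one, and $p_t\le N/(4bt^2)$ for $t\ne0$. The matrix $\sum_tp_tZ^t\Pi Z^{-t}$ has bandwidth less than $b$. Splitting the sum at $|t|=N/\sqrt b$ shows that its distance from $\Pi$ is $\lesssim\sqrt{\kappa/b}$. This is at most $\eta$ for large $b$. ∎

**Lemma A.6.** *There is an absolute $\mu>1$ such that every scale $\delta\le\pi/2$ has a $\delta$-local orthogonal projection $P_\delta$ with*
$$\mathbf 1_{\Gamma\le\delta/\mu}\preceq P_\delta\preceq\mathbf 1_{\Gamma\le\mu\delta}.$$

*Proof.* Let $\eta$ be a small absolute constant, fixed at the end. Bounds written $\lesssim\eta$ have constants independent of $\eta$. Take $M,\Pi$ from Lemma A.5 and put
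$$g(t)=\max(t,1/4)^{-1/2},\qquad J=Sg(M),\qquad B_0=J\Pi J^\dagger .$$
Then $J^\dagger J=\min(4M,1)$ and $JJ^\dagger=\min(4F,1)$. Moreover, $J^\dagger$ maps $\operatorname{ran}\mathbf 1_{F\ge3/4}$ into $\operatorname{ran}\mathbf 1_{M\ge3/4}$. Consequently $0\preceq B_0\preceq I$, and
$$\|B_0^2-B_0\|\le\eta,\qquad \|B_0x\|\le2\|S^\dagger x\|,\qquad \|(I-B_0)x\|\le\eta\|x\|+4\|(I-F)x\| .$$

Approximate $g$ by a polynomial, and $M$ and $\Pi$ by Hermitian banded matrices. This gives a Hermitian $B=S\Omega S^\dagger$ with $\|B-B_0\|\lesssim\eta$, where $\Omega$ is bounded and its bandwidth depends only on $\eta$. By Lemma A.4(c), $B$ is $\delta$-local.

By (7), there is $\mu_0>1$, depending only on $\eta$, with
$$\|B_0\mathbf 1_{\Gamma\ge\mu_0\delta}\|\le\eta,\qquad \|(I-B_0)\mathbf 1_{\Gamma\le\delta/\mu_0}\|\le2\eta .$$
Choose a smooth partition of unity $\alpha+\beta+\nu=1$ on $(0,\infty)$. Require $\alpha=1$ below $1/(2\mu_0)$ and $\alpha=0$ above $1/\mu_0$. Require $\nu=0$ below $\mu_0$ and $\nu=1$ above $2\mu_0$. Evaluate these functions at $\Gamma/\delta$ and set
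$$B_1=\alpha^2+2\alpha\beta+\beta B\beta .$$
This matrix is Hermitian and $\delta$-local. Expanding $(\alpha+\beta+\nu)B_0(\alpha+\beta+\nu)$ shows that $\|B_1-B_0\|\lesssim\eta$. Hence $\|B_1^2-B_1\|\lesssim\eta$.

Fix $\eta$ so small that the spectrum of $B_1$ avoids $[1/3,2/3]$. By Lemma A.4(b), $P_\delta=\mathbf 1_{B_1\ge1/2}$ is $\delta$-local. With $\mu=2\mu_0$, the matrix $B_1$ is the identity where $\Gamma\le\delta/\mu$ and zero where $\Gamma\ge\mu\delta$. The same holds for $P_\delta$. ∎

#### Step 6: Energies add over the layers

Fix a power of two $\theta\ge\mu^2$, and let $\delta_k=(\pi/2)\theta^{1-k}$ for $k\ge0$. Set $P_{\delta_0}=I$. By Lemma A.6, the projections $P_{\delta_k}$ decrease and eventually vanish. Hence
$$E_k=P_{\delta_k}-P_{\delta_{k+1}}$$
are mutually orthogonal projections with sum $I$. Each $E_k$ is $\delta_k$-local, and its range lies in the spectral subspace $\delta_{k+1}/\mu<\Gamma\le\mu\delta_k$.

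On that subspace $G_{\delta_k}$ is bounded below by an absolute constant. So $E_k=E_k\psi(G_{\delta_k})G_{\delta_k}^m$ for a fixed smooth $\psi$. Lemma A.4 and (6) give
$$\|\max(R,\delta_k)^sE_kR^{-s}\|\lesssim1 . \tag{8}$$
Interpolation yields $\|E_kR^{-1}\|\lesssim1/\delta_k$. In particular,
$$\delta_k\|x\|\lesssim\|R_wx\|\qquad(x\in\operatorname{ran}E_k). \tag{9}$$

**Lemma A.7.** *For all $w$ and $x$, we have $\|R_wx\|^2\asymp\sum_k\|R_wE_kx\|^2$.*

*Proof.* Let $E=\sum_k\epsilon_kE_k$ with signs $\epsilon_k=\pm1$. For $\rho\in2^{\mathbb Z}$ let $Q_\rho=\mathbf 1_{\rho\le R<2\rho}$. Suppose $\rho\ge4\rho'$, and put $X_k=Q_\rho E_kQ_{\rho'}$.

If $\delta_k\ge\rho'$, then (8) gives $\|X_k\|\lesssim(\rho'/\max(\rho,\delta_k))^s$. If $\delta_k<\rho'$, locality gives
$$\big(\rho^s-(2\rho')^s\big)\|X_k\|\le\|Q_\rho[R^s,E_k]Q_{\rho'}\|\lesssim\delta_k^{s-1}\rho' .$$
Summing over $k$,
$$\|Q_\rho EQ_{\rho'}\|\lesssim(\rho'/\rho)^s\log(\rho/\rho').$$
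So the $(\rho,\rho')$ block of $RER^{-1}$ has norm $\lesssim(\rho'/\rho)^{s-1}\log(\rho/\rho')$. For $\rho<4\rho'$, that block has norm at most $2\rho/\rho'$, since $E$ is unitary.

Because $s>1$, Schur's test gives $\|RER^{-1}\|\lesssim1$. As $E^2=I$, it follows that $\|REx\|\asymp\|Rx\|$. Square and average over the signs. ∎

#### Step 7: Diagonalizing one layer

Let $T_k$ be the compression of $T$ to $\operatorname{ran}E_k$. Write $T_k=U_k|T_k|$ with $U_k$ unitary on that space.

**Lemma A.8.** *For all $w$ and $x\in\operatorname{ran}E_k$, we have $\|R_wx\|\asymp\|(U_k-w)x\|+\delta_k\|x\|$.*

*Proof.* Define a seminorm on $\operatorname{ran}E_k$ by $e(x)^2=\|x\|^2-\|T_kx\|^2$. For every $w$,
$$\|R_wx\|^2=\|(T_k-w)x\|^2+e(x)^2,\qquad \|(T_k-U_k)x\|\le e(x). \tag{10}$$
The inequality uses $(1-t)^2\le1-t^2$ on $[0,1]$. We claim that
$$e(x)^2\lesssim\delta_k\|x\|\,\|R_wx\| . \tag{11}$$

By (7), there is a scale $\delta\asymp\delta_k$ with $\|(I-F_\delta)E_k\|\le1/2$. If $\delta>\pi/2$, then (11) follows from $e(x)\le\|x\|$ and (9). Otherwise, put
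$$\Theta=E_kF_\delta E_k+I-E_k .$$
Its spectrum lies in $[1/2,3/2]$, so $\Theta^{-1}$ is $\delta$-local by Lemma A.4. Let $c=S_\delta^\dagger\Theta^{-1}x$. Lemmas A.2(b) and A.4(a) give $\|c\|\lesssim\|x\|$ and $\|\Delta c\|\lesssim\|\hat rx\|$. Moreover,
$$x=\sum_jx_j,\qquad x_j=E_kf(R_j)^{1/2}c_j .$$
Apply (10) and the locality of $E_k$ at the point $w_j$. This gives $e(x_j)\le\|R_jx_j\|\lesssim\delta\|c_j\|$.

For $t\ge1$, splitting the sum at $\hat d_j=t$ and using Cauchy–Schwarz gives
$$\sum_j\|c_j\|\lesssim t^{1/2}\|c\|+t^{-1/2}\|\Delta c\| .$$
For $x\ne0$, take $t=\|\Delta c\|/\|c\|$. Then $e(x)^2\lesssim\delta^2\|x\|\,\|\hat rx\|$, which together with (9) proves (11).

By (10) and (11), there is an absolute $c_4$ with
$$\|R_wx\|\le\|(U_k-w)x\|+2e(x)\le\|(U_k-w)x\|+\tfrac12\|R_wx\|+c_4\delta_k\|x\| .$$
This is the upper bound. The lower bound follows from (9) and from $\|(U_k-w)x\|\le2\|R_wx\|$, a consequence of (10). ∎

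**Completion of the proof.** Put $t_k=1-\delta_k^2/(2\delta_0^2)\in[1/2,1)$ and
$$\Lambda=\bigoplus_kt_kU_k .$$
This is a normal contraction. For any $x$, with $x_k=E_kx$, Lemmas A.8 and A.7 give
$$2x^\dagger\operatorname{Re}(I-\bar w\Lambda)x=\sum_k\Big(t_k\|(U_k-w)x_k\|^2+2(1-t_k)\|x_k\|^2\Big)\asymp\sum_k\|R_wx_k\|^2\asymp\|R_wx\|^2 .$$
The last expression is $2x^\dagger\operatorname{Re}(I-\bar wT)x$. Diagonalizing $\Lambda$ gives $(V,\lambda)$. ∎

### A.4 Proof of Theorem 4.4

By (1), $[(I-\beta H_q)^{-1}]_{u,v}=\sum_hg_{u,v}(h)e^{i2\pi qh}$. Let $b_q=e_u-e^{-i2\pi qh}e_v$, where $e_u,e_v$ are coordinate vectors. Since $g_{v,u}(-h)=g_{u,v}(h)$,
$$\varrho_{u,v}(h)=\int_0^1b_q^\dagger\big((1-\beta)I+\beta L_q\big)^{-1}b_q\,dq .$$
Inversion reverses the positive semidefinite order. By (2), replacing $L_q$ with $\widetilde L_q$ changes the integrand by a factor of at most $C$. The resulting integral is the stated expression. ∎

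### A.5 Proof of Theorem 4.5

Put $\gamma=1/(32C\ell)$. Let $P_*$ project onto the column space of an optimal encoding in the definition of $d^*(\ell)$.

Suppose $1-|\lambda_j|\le\gamma$, and let $v_j$ be the corresponding column of $V$. By (2), $v_j^\dagger L_qv_j\le C\gamma$ for some $q$. Since $(1-x^\ell)^2\le2\ell(1-x)$ on $[-1,1]$, we get $\|v_j-H_q^\ell v_j\|\le1/4$. Thus $v_j$ is within $1/2$ of $\operatorname{ran}P_*$, and $\|P_*v_j\|^2\ge3/4$. The $v_j$ are orthonormal, so there are at most $4d^*(\ell)/3$ such indices. All these columns belong to $Z$.

For $P=ZZ^\dagger$ it follows that
$$I-P\preceq\gamma^{-1}\widetilde L_q\preceq(C/\gamma)L_q\qquad\text{for every }q .$$
Use this with $L_q=I-H_q$ on the positive spectral part of $H_q$, and with $L_{q+1/2}=I+H_q$ on the negative part. Since $(1-x)x^{2t}\le1/(2t)$ on $[0,1]$, we obtain $\|(I-P)H_q^t\|^2\le C/(\gamma t)$. Therefore
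$$\|H_q^t-PH_q^tP\|\le2\sqrt{32C^2\ell/t}\le\varepsilon .\qquad∎$$
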